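# Decoding Nested Random Codes with a Single Measurement over Classical-Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one measurement can decode a randomly selected nested code of an i.i.d. mother code, if the receiver learns the selection only after measuring. We obtain two results for classical-quantum (CQ) channels with a finite input alphabet and finite-dimensional, possibly mixed, output states.

The first is a one-shot dichotomy. Up to a factor polylogarithmic in the code size and the dimension, the best ensemble-average probability of correct decoding is attained by one of two obvious receivers: one decodes the whole mother code, and the other measures without looking at the code. Over a memoryless channel, decoding is reliable if the mother rate is below the Holevo information $\chi$ of the input distribution, or the nested rate is below its accessible information $I_{\rm acc}$. If both inequalities are strictly reversed, the probability of correct decoding decays exponentially. We find its almost-sure exponent in single-letter form.

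The second is that the accessible information per letter of an i.i.d. code, which tends to its rate below $\chi$, falls to $I_{\rm acc}$ at every rate above $\chi$. The same estimates show that the weak locking capacity of every finite-dimensional degradable quantum channel, with a sublinear key, equals the regularized upper bound of Guha et al. This includes the single-letter formula for complements of CQ channels that Winter derived from an additivity conjecture.

## I. Introduction

### A. Preliminaries

A CQ channel assigns a state $\sigma^x$ on $\mathbb C^d$ to each letter $x$ of a finite alphabet. Fix an input distribution $Q$ of full support, let $X\sim Q$, and put $\sigma=\mathbb E\sigma^X$. Over $n$ uses, a word produces the tensor product of the states of its letters, and an i.i.d. code has independent codewords with law $Q^n$.

We write $\log$ for the binary logarithm, $A_+$ for the positive part of $A$, and $\{A>B\}$ for the projector onto the support of $(A-B)_+$. All positive operator-valued measures (POVMs) have finitely many outcomes.

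The Holevo information and the accessible information are
$$
\chi=H(\sigma)-\mathbb EH(\sigma^X),\qquad I_{\rm acc}=\sup_{\Lambda}I(X;Y),
$$
where $Y$ is the outcome of the POVM $\Lambda$ on $\sigma^X$. One has $I_{\rm acc}\le\chi$, strictly unless the states commute [2]. Random codes can be decoded at all rates below $\chi$ by a collective POVM built from the codebook [3]. A letter-by-letter measurement needs no knowledge of the codebook and reaches $I_{\rm acc}$, a quantity that is additive on product ensembles [4].

Cocco and Fonollosa [1] studied the error exponents of typical i.i.d. codes and of their nested codes. They observe that a nested code can keep the POVM elements of its mother code. They also mention, and set aside, the option of drawing the POVM independently of the code. These two receivers suggest the following question.

*How large can the mother code be if a single POVM is to serve its nested codes?*

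Above rate $\chi$ the mother code cannot be decoded. A collective measurement might nevertheless extract enough information to decode a much smaller nested code, once that code is revealed. This is a problem of state discrimination with post-measurement information [5].

The closest earlier work concerns information locking [6], [7]. Dupuis, Florjanczyk, Hayden and Leung [8] showed that a uniform message encoded by a Haar-random unitary stays locked almost until it becomes decodable. Lupo and Lloyd [9] obtained locking protocols for channels with enough symmetry, such as erasure and depolarizing channels.

Guha et al. [10] introduced the weak locking capacity and bounded it from above. For complements of CQ channels, Winter [11] gave a lower bound in terms of a minimum output entropy. He also showed that the upper bound would be attained for these channels if an additivity conjecture for constrained minimum output Rényi entropies held.

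### B. Contribution

*1) First Contribution:* We show that no intermediate receiver is substantially more likely to succeed than the better of the two above. Theorem 1 states this for one use of an arbitrary channel. For memoryless channels, Theorem 2 gives the threshold rates, the exact exponent of correct decoding, and the shape of the transition at $\chi$.

*2) Second Contribution:* Theorem 3 determines the accessible information per letter of an i.i.d. code at every rate other than $\chi$. For noncommuting states it is a discontinuous function of the rate. Theorem 4 gives a lower bound on the weak locking capacity of any finite-dimensional channel, which matches the bound of [10] for degradable channels. The proof bypasses the conjecture of [11] and does not decide it.

Both contributions rest on the following lemma. For integers $1\le M\le N$, put
$$
L=\frac NM,\qquad \ell=\log(4dN),\qquad \mathcal W=\Big\{w\in[0,1]^N:\sum_m w_m\le L\Big\}.
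$$

**Lemma 1.** *Let $A_1,\dots,A_N$ be i.i.d. random $d\times d$ matrices taking finitely many values, with $0\preceq A_m\preceq I$. Suppose that every fixed state $\rho$ satisfies*
$$
\mathbb E\max_{m\le M}\operatorname{Tr}\rho A_m\le\frac1{4L}.
$$
*Then*
$$
\mathbb E\max_{w\in\mathcal W}\Big\|\sum_{m=1}^N w_mA_m\Big\|\le18\ell^3 .
$$

*Proof.* See Appendix.

The hypothesis concerns states chosen before the sample, while the conclusion covers states chosen after it. A union bound over a net of states would be too costly here. An i.i.d. code contains only $O(nN)$ random bits, whereas the logarithm of the size of a net on the typical output space is about $2^{nH(\sigma)}$. As soon as one output is mixed, $H(\sigma)>\chi$.

The proof instead describes the relevant states by a few sample points. It combines the matrix exponential update of [12], used for learning quantum states in [13], with the sample-compression argument of Littlestone and Warmuth [14].

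### C. Code Ensembles and POVM

The mother code $\mathcal C=(X_1,\dots,X_N)$ is i.i.d. with law $Q$. The nested code is indexed by a random $M$-element set $S\subseteq\{1,\dots,N\}$, independent of $\mathcal C$, with $\mathbb P[m\in S]=M/N$ for every $m$. For example, $S$ may be a uniformly random subset, or a uniformly random cell of a partition into sets of size $M$.

The message is uniform on $S$. The receiver knows $\mathcal C$ and the law of $S$, and applies a POVM $\{\Lambda_y\}$. It then learns $S$ and outputs $g(y,S)\in S$. Let $P_{\rm c}(\mathcal C)$ be the largest probability of correct decoding.

The weights $w_{y,m}=L\,\mathbb P[g(y,S)=m]$ satisfy $w_y\in\mathcal W$. Therefore
$$
P_{\rm c}(\mathcal C)\le\bar P(\mathcal C):=\sup_{\Lambda,\ w_y\in\mathcal W}\frac1N\sum_{m=1}^N\operatorname{Tr}\Delta_m\sigma^{X_m},
\qquad \Delta_m=\sum_yw_{y,m}\Lambda_y\preceq I. \tag{1}
$$
For integer $L$, the quantity $\bar P$ is the optimal success probability for decoding the mother code with lists of size $L$.

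The two obvious receivers have average success probabilities
$$
a(N)=\mathbb E\max_{\Pi}\frac1N\sum_{m=1}^N\operatorname{Tr}\Pi_m\sigma^{X_m},\qquad
b(M)=\sup_\Lambda\frac1M\sum_y\mathbb E\max_{m\le M}\operatorname{Tr}\Lambda_y\sigma^{X_m}.
$$
The first decodes the whole mother code. The second fixes its POVM independently of the code and then applies classical maximum-likelihood decoding. A subscript $n$ will denote the corresponding quantities for $n$ channel uses.

## II. First Result

**Theorem 1.** *In the setting of Section I-C, for all $1\le M\le N$,*
$$
\max\{a(N),b(M)\}\le\mathbb EP_{\rm c}\le\mathbb E\bar P\le900\,\ell^5\big(a(N)+b(M)\big). \tag{2}
$$
*Moreover, for every $0<\eta<1$,*
$$
\mathbb E\bar P\le a\!\left(\Big\lceil\frac{\eta^3N}{54\ell^4}\Big\rceil\right)+3\eta+18\ell^2\sqrt{b(M)}. \tag{3}
$$

*Proof.* We use two auxiliary lemmas, both proved in the Appendix.

**Lemma 2.** *Let $f$ be continuous, nonnegative and positively homogeneous on the positive semidefinite matrices. There is $F\succeq0$ such that $f(A)\le\operatorname{Tr}FA$ for all $A\succeq0$, and $\operatorname{Tr}F=\sup_\Lambda\sum_yf(\Lambda_y)$.*

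For real $\mu>0$, define
$$
\begin{aligned}
\kappa(\mu)&=\max\big\{\mathbb E\operatorname{Tr}\sigma^XT_X:\ 0\preceq T_x\preceq I,\ \mathbb ET_X\preceq I/\mu\big\}\\
&=\min_{G\succeq0}\big\{\operatorname{Tr}G/\mu+\mathbb E\operatorname{Tr}(\sigma^X-G)_+\big\}.
\end{aligned}\tag{4}
$$
The equality is Lagrange duality. Also put $\theta(\lambda)=\mathbb E\operatorname{Tr}(\sigma^X-\lambda\sigma)_+$. The next lemma collects known bounds; see [15], [16].

**Lemma 3.** *One has $\kappa(N)/(4\log 4d)\le a(N)\le\kappa(N)$ and $a(N)\ge\theta(N-1)$.*

*Lower bound.* The transmitted index is uniform on the mother code, so the mother code's decoder achieves $a(N)$. Given $S$, the nested code is i.i.d., so code-independent POVMs achieve $b(M)$.

*Splitting the states.* Fix $G_0\succeq0$ and $\gamma>0$ with $\operatorname{Tr}G_0\le\gamma$, both independent of the code. Round each eigenvalue of $G_0$ up to the nearest number $2^j\gamma/d$ with integer $j\ge0$. The resulting matrix $G$ is positive definite, satisfies $G\succeq G_0$ and $\operatorname{Tr}G\le3\gamma$, and has at most $\lceil\log d\rceil+1\le\ell$ distinct eigenvalues.

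Let $\mathcal P$ be the pinching onto the eigenspaces of $G$, and set
$$
T_x=\{\mathcal P(\sigma^x)>G\},\qquad \beta^x=(I-T_x)\mathcal P(\sigma^x),\qquad p=\mathbb E\operatorname{Tr}T_X\sigma^X .
$$
For each $x$, the matrices $T_x$, $G$ and $\mathcal P(\sigma^x)$ commute. Together with the pinching inequality $\sigma^x\preceq\ell\,\mathcal P(\sigma^x)$, this gives
$$
\beta^x\preceq G,\qquad \beta^x\preceq\mathcal P(\sigma^x),\qquad (I-T_x)\sigma^x(I-T_x)\preceq\ell\beta^x. \tag{5}
$$
We also have $\operatorname{Tr}T_xG_0\le\operatorname{Tr}T_xG\le\operatorname{Tr}T_x\mathcal P(\sigma^x)=\operatorname{Tr}T_x\sigma^x$. Hence, for $0<\eta<1$,
$$
(1-\eta)p\le\mathbb E\operatorname{Tr}T_X(\sigma^X-\eta G_0)\le\mathbb E\operatorname{Tr}(\sigma^X-\eta G_0)_+. \tag{6}
$$

*Applying Lemma 1.* Apply Lemma 2 to $f(A)=M^{-1}\mathbb E\max_{m\le M}\operatorname{Tr}A\sigma^{X_m}$. This yields $F\succeq 0$ with $\operatorname{Tr}F=b(M)$. Define
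$$
D=G+4N\mathcal P(F),\qquad A_m=D^{-1/2}\beta^{X_m}D^{-1/2}.
$$
The matrix $D$ is deterministic, so the $A_m$ are i.i.d. By (5), $0\preceq A_m\preceq I$. For a state $\rho$, put $B=D^{-1/2}\rho D^{-1/2}$. Then
$$
\mathbb E\max_{m\le M}\operatorname{Tr}\rho A_m
\le Mf(\mathcal P(B))
\le M\operatorname{Tr}\mathcal P(F)B
\le\frac M{4N}\operatorname{Tr}DB=\frac1{4L}.
$$
By Lemma 1, $\Gamma=\max_{w\in\mathcal W}\|\sum_mw_mA_m\|$ has mean at most $18\ell^3$. Since $\sum_mw_m\beta^{X_m}\preceq\Gamma D$ for all $w\in\mathcal W$, every receiver in (1) satisfies
$$
\frac1N\sum_m\operatorname{Tr}\Delta_m\beta^{X_m}\le\frac{\Gamma\operatorname{Tr}D}N\le\Gamma\Big(\frac{3\gamma}N+4b(M)\Big). \tag{7}
$$

Write $\operatorname{Tr}\Delta\sigma^x=\|\Delta^{1/2}(\sigma^x)^{1/2}\|_2^2$ and insert $I=T_x+(I-T_x)$ between the two factors. For $0\preceq\Delta\preceq I$, the triangle inequality and (5) give
$$
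\sqrt{\operatorname{Tr}\Delta\sigma^x}\le\sqrt{\operatorname{Tr}T_x\sigma^x}+\sqrt{\ell\operatorname{Tr}\Delta\beta^x}.
$$
Apply Minkowski's inequality over $m$, use (7), take the supremum over receivers, and apply Minkowski's inequality over the code. The result is
$$
\sqrt{\mathbb E\bar P}\le\sqrt p+\sqrt{18\ell^4\big(3\gamma/N+4b(M)\big)}. \tag{8}
$$

*Proof of (2).* Let $G^*$ attain the minimum in (4) for $\mu=N$. Take $G_0=2G^*$ and $\gamma=2N\kappa(N)$. By (6) with $\eta=1/2$, we have $p\le2\kappa(N)$. Squaring (8) gives
$$
\mathbb E\bar P\le(4+216\ell^4)\kappa(N)+144\ell^4b(M).
$$
Now use $\kappa(N)\le4\ell\,a(N)$ and $\ell\ge2$.

*Proof of (3).* Take $G_0=\gamma\sigma$ with $\gamma=\eta^2N/(54\ell^4)$. By (6) and Lemma 3,
$$
p\le\eta+\theta(\eta\gamma)\le\eta+a(\lceil\eta\gamma\rceil).
$$
The last term in (8) is at most $\eta+9\ell^2\sqrt{b(M)}$. Since $p$ and $\mathbb E\bar P$ lie in $[0,1]$, the difference $\mathbb E\bar P-p$ is at most twice this amount. ∎

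### A. Memoryless Channels

For $\alpha>1$, write $u=1-1/\alpha$ and define
$$
\widetilde I_\alpha=\inf_{\tau}\frac1{\alpha-1}\log\mathbb E\operatorname{Tr}\big(\tau^{-u/2}\sigma^X\tau^{-u/2}\big)^\alpha,
$$
$$
J_\alpha=\sup_\Lambda\frac1u\log\sum_y\Big(\mathbb E\big(\operatorname{Tr}\Lambda_y\sigma^X\big)^\alpha\Big)^{1/\alpha}.
$$
Here $\tau$ ranges over full-rank states and $\Lambda$ over POVMs on a single letter. The first quantity is the sandwiched Rényi mutual information, and the second is a Rényi version of the accessible information. Put
$$
E_a(r)=\sup_{\alpha>1}u\,(r-\widetilde I_\alpha),\qquad E_b(r)=\sup_{\alpha>1}u\,(r-J_\alpha).
$$

**Lemma 4.** *If $\frac1n\log N_n\to r$, then $-\frac1n\log a_n(N_n)\to E_a(r)$.*

**Lemma 5.** *If $\frac1n\log M_n\to r$, then $-\frac1n\log b_n(M_n)\to E_b(r)$. This limit is positive for $r>I_{\rm acc}$.*

*Proofs.* See Appendix. Lemma 4 is essentially the strong converse exponent of Hayashi and Tomamichel [17], combined with Lemma 3.

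Let $V=\mathbb E\operatorname{Tr}\sigma^X(\log\sigma^X-\log\sigma)^2-\chi^2$, and let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Assume $\chi>0$. Let $M_n\le N_n$ satisfy $\frac1n\log M_n\to R$ and $\frac1n\log N_n\to R'\in(0,\infty)$. The following hold almost surely.*

1. *The exponent of correct decoding is*
$$
\lim_{n\to\infty}-\frac1n\log P_{\rm c}(\mathcal C_n)=\min\{E_a(R'),E_b(R)\}.
$$
2. *If $R'<\chi$ or $R<I_{\rm acc}$, then $P_{\rm c}(\mathcal C_n)\to1$. If $R'>\chi$ and $R>I_{\rm acc}$, the exponent above is positive.*
3. *If $R>I_{\rm acc}$, $V>0$ and $\log N_n=n\chi+z\sqrt{nV}+o(\sqrt n)$, then $P_{\rm c}(\mathcal C_n)\to\Phi(-z)$.*

*Proof.* We first prove the statements for $\mathbb EP_{\rm c}$. Over $n$ uses, $\ell=O(n)$. The first statement therefore follows from (2) and Lemmas 4 and 5.

Lemma 3, with $G=\lambda\sigma^{\otimes n}$ in (4), gives
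$$
\theta_n(N)\le a_n(N)\le\lambda/N+\theta_n(\lambda)\qquad(\lambda>0). \tag{9}
$$
Let $\psi(s)=\mathbb E\operatorname{Tr}(\sigma^X)^{1+s}\sigma^{-s}$, with powers taken on the support, so that $\log\psi(s)=s\chi+O(s^2)$. The hypothesis-testing inequalities of [18], [19] state that
$$
1-\lambda^s\psi(-s)^n\le\theta_n(\lambda)\le\lambda^{-s}\psi(s)^n\qquad(0<s<1). \tag{10}
$$
Thus $a_n(N_n)\to1$ for $R'<\chi$, and $a_n(N_n)$ decays exponentially for $R'>\chi$. For $R<I_{\rm acc}$, Shannon's random coding theorem applied after a letter-by-letter measurement gives $b_n(M_n)\to1$. Together with (2) and Lemma 5, this proves the second statement.

The second-order quantum Stein lemma [20], in the form given in [21], states that $\theta_n(\lambda_n)\to\Phi(-z)$ whenever $\log\lambda_n=n\chi+z\sqrt{nV}+o(\sqrt n)$. By (9) with $\lambda=N/n$, the quantity $a_n$ has the same limit at all such code sizes. The third statement follows from the lower bound in (2), and from (3) with $\eta=1/n$, because $b_n(M_n)$ is exponentially small.

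It remains to show that $P_{\rm c}/\mathbb EP_{\rm c}\to1$ almost surely. We use the variance bound for self-bounding functions [22]. The variable $Z=N_nP_{\rm c}$ is the maximum of $\sum_m\operatorname{Tr}\Delta_m\sigma^{X_m}$ over a family of tuples $(\Delta_m)$ that does not depend on the code. The maximum is attained, since outcomes with the same function $g(y,\cdot)$ can be merged.

Let $Z_m$ be the maximum with term $m$ omitted. Then $Z-Z_m$ lies between zero and the $m$th term of an optimizer for $Z$, and that term is at most one. The Efron–Stein inequality gives
$$
\operatorname{Var}Z\le\sum_m\mathbb E(Z-Z_m)^2\le\mathbb EZ.
$$
The function $Na_n(N)$ is nondecreasing in $N$, since a decoder may ignore extra codewords. Hence, for $0<r<\min\{R',\chi\}$, we have $\mathbb EZ\ge N_na_n(N_n)\ge2^{nr-1}$ for large $n$. Chebyshev's inequality and the Borel–Cantelli lemma finish the proof. ∎

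### B. Note on the POVM

Suppose that the mother code consists of $K$ independent codebooks of rate $R$, and that $S$ selects one of them. Theorem 2 then says how many random codebooks can share a measurement, with the error averaged over the codebooks.

For $I_{\rm acc}<R<\chi$, the threshold is $\frac1n\log K=\chi-R$. For $R<I_{\rm acc}$, any number can share one. In particular, the threshold stays bounded as $R$ decreases to $I_{\rm acc}$.

The limit in the third statement does not depend on $R$. At the transition, decoding a nested code of any rate above $I_{\rm acc}$ is asymptotically as hard as decoding the whole mother code.

## III. Second Result

Let $m$ be uniform on the mother code and let $Y$ be the outcome of any POVM. For each $y$, at most $L$ indices have posterior probability $p(m|y)\ge1/L$. Taking their indicator as $w_y$ in (1) gives
$$
\mathbb P\big[p(m|Y)\ge M/N\big]\le\bar P(\mathcal C). \tag{11}
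$$
For a fixed code, this holds for all POVMs simultaneously. We draw two consequences.

### A. Accessible Information of a Random Code

Write $I_{\rm acc}(\mathcal C_n)=\sup_\Lambda I(m;Y)$, where the POVM may be collective and may depend on the code.

**Theorem 3.** *Assume $\chi>0$, and let $\mathcal C_n$ be i.i.d. codes with $\frac1n\log N_n\to R'\in(0,\infty)$. Almost surely,*
$$
\lim_{n\to\infty}\frac1nI_{\rm acc}(\mathcal C_n)=
\begin{cases}R',&R'<\chi,\\ I_{\rm acc},&R'>\chi.\end{cases}
$$

*Proof.* Take $M\le N_n$ and a uniformly random $M$-subset $S$. Given $m$, the outcome $Y$ is independent of $S$, so $I(m;Y)\ge I(m;Y|S)$. We also have $I(m;Y)=\mathbb E\log\big(N_np(m|Y)\big)$. Fano's inequality and (11) therefore give
$$
P_{\rm c}\log M-1\le I_{\rm acc}(\mathcal C_n)\le\log M+\bar P\log N_n. \tag{12}
$$

For $R'<\chi$, take $M=N_n$, and use Theorem 2 and the trivial upper bound $\log N_n$.

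For $R'>\chi$, take $M=\lceil2^{nR}\rceil$. If $R<I_{\rm acc}$, Theorem 2 shows that the lower bound in (12) is $nR-o(n)$. If $I_{\rm acc}<R<R'$, then $\mathbb E\bar P$ is exponentially small by (2). Hence $\bar P\to0$ almost surely, and the upper bound is $nR+o(n)$. Let $R$ tend to $I_{\rm acc}$ along a sequence from each side. ∎

### B. Weak Locking Capacity

We follow the definition in [11]. Let $\mathcal N$ be a finite-dimensional quantum channel with output $B$, and let an eavesdropper receive the complementary output $E$. Sender and receiver share a secret key of $o(n)$ bits.

A rate is achievable if a uniform message $W$ of that rate can be sent over $n$ uses with vanishing error, under the following secrecy condition. For every POVM on $E^n$, with outcome $Y$, the law of $(W,Y)$ is within total variation distance $o(1)$ of a product law, uniformly in the POVM. The weak locking capacity $L_W(\mathcal N)$ is the supremum of achievable rates.

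A finite input ensemble $\{Q(x),\rho^x\}$ induces CQ channels to $B$ and to $E$. Denote their Holevo informations by $\chi^B$ and $\chi^E$, and the accessible information of the second by $I^E_{\rm acc}$. The converse of [10, Theorem 8], as used in [11], is
$$
L_W(\mathcal N)\le\sup_{k\ge1}\frac1k\sup\big(\chi^{B^k}-I_{\rm acc}^{E^k}\big), \tag{13}
$$
where the inner supremum is over input ensembles for $\mathcal N^{\otimes k}$. Recall that $\mathcal N$ is degradable if its complementary channel is obtained by applying a further channel to $B$.

**Theorem 4.** *Every finite input ensemble with $\chi^B\ge\chi^E$ satisfies*
$$
L_W(\mathcal N)\ge\chi^B-I^E_{\rm acc}.
$$
*Consequently, (13) is an equality for every finite-dimensional degradable channel.*

*Proof.* We may assume $\chi^B>I^E_{\rm acc}$. Fix $0<2\delta<\chi^B-I^E_{\rm acc}$ and put
$$
N=2^{\lceil n\chi^B+n^{2/3}\rceil},\qquad K=2^{\lceil2n^{2/3}\rceil},\qquad M=\big\lceil2^{n(I^E_{\rm acc}+\delta)}\big\rceil .
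$$
Draw an i.i.d. code of size $N$ and split it into $K$ equal cells. Write an index as $m=(j,v)$, where $j$ is the cell and $v$ is the position within it.

*Choice of the code.* Each cell has at most $2^{n\chi^B-n^{2/3}+1}$ words. By (9) and (10) with $s=n^{-1/2}$, a receiver who knows $j$ before measuring recovers $v$ with expected error $o(1)$.

For the eavesdropper, apply (3) with $\eta=1/n$. The argument of $a_n$ has logarithm at least $n\chi^E+n^{2/3}-O(\log n)$. The first term therefore vanishes, again by (9) and (10) with $s=n^{-1/2}$. The last term vanishes by Lemma 5. We can thus fix codes for which both the receiver's average error and the eavesdropper's $\bar P$ tend to zero.

*The eavesdropper's uncertainty.* Let $(j,v)$ be uniform, and let $Y$ be the outcome of any POVM on $E^n$. We have $\mathbb P[p(j|Y)\le K^{-2}]\le1/K$. Combining this with (11) gives
$$
\mathbb P\big[p(v|Y,j)>2^{-h}\big]\le\bar P+\frac1K,
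$$
where
$$
h=\log\frac N{K^2M}=n(\chi^B-I^E_{\rm acc}-\delta)-o(n).
$$
Since $v$ takes at least $2^h$ values, the excess mass can be redistributed. On average over $(Y,j)$, the conditional law of $v$ is therefore within $\bar P+1/K$ of a law whose probabilities are all at most $2^{-h}$.

*Extraction.* We finish as in [11, proof of Theorem 10]. There is a strong extractor $\operatorname{Ext}$ with a seed $\zeta$ of $O(\log n)$ bits and $\lfloor n(\chi^B-I^E_{\rm acc}-2\delta)\rfloor$ output bits [23, Section 6.2]. It makes $(\operatorname{Ext}(v,\zeta),\zeta)$ uniform to within $1/n$ whenever all probabilities of $v$ are at most $2^{-h}$ and $\zeta$ is uniform and independent of $v$.

Put $W=\operatorname{Ext}(v,\zeta)$. Then $W$ is within $\bar P+1/K+1/n$ of being uniform and independent of $Y$. Also, $(W,j,\zeta)$ is within $1/n$ of uniform.

The key is $(j,\zeta)$, which has $o(n)$ bits. To send a uniform message $w$, choose $v$ uniformly among the solutions of $\operatorname{Ext}(v,\zeta)=w$, or arbitrarily if there are none, and transmit word $(j,v)$. This changes the joint law of all the variables by at most $1/n$. The receiver decodes $v$ and applies $\operatorname{Ext}$. Both reliability and secrecy hold, and we let $\delta\to0$.

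Finally, if $\mathcal N$ is degradable, data processing gives $\chi^{B^k}\ge\chi^{E^k}$ for every $k$ and every ensemble. Applying the lower bound to $\mathcal N^{\otimes k}$ proves equality in (13). ∎

Suppose in particular that the complement of $\mathcal N$ is a CQ channel. Winter evaluated (13) in this case [11, Proposition 3]. The basis inputs give $\chi^B=H(Q)\ge\chi^E$, so Theorem 4 yields, unconditionally,
$$
L_W(\mathcal N)=\max_Q\big(H(Q)-I^E_{\rm acc}\big).
$$
Theorem 4 also covers channels that equal their own complement, whose private capacity is zero.

## IV. Numerical Results

Consider the binary channel of [1] with pure outputs, angle $\pi/6$ and uniform input. In terms of the Pauli matrices,
$$
\sigma^{1,2}=\tfrac12\Big(I+\tfrac12P_X\pm\tfrac{\sqrt3}2P_Z\Big).
$$
Let $h_2$ denote binary entropy. Using the known optimal measurement for two pure states [24],
$$
\chi=h_2(1/4)\approx0.811,\qquad I_{\rm acc}=1-h_2\Big(\frac{2-\sqrt3}4\Big)\approx0.645.
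$$
Theorems 2 and 3 give the following almost-sure limits.

| Nested rate $R$ | Mother rate $R'$ | $P_{\rm c}$ | $I_{\rm acc}(\mathcal C_n)/n$ |
|---|---|---|---|
| 0.70 | 0.80 | 1 | 0.800 |
| 0.70 | 0.82 | 0 | 0.645 |
| 0.60 | 0.82 | 1 | 0.645 |

Randomly discarding codewords so as to lower the rate from $0.82$ to $0.80$ thus raises the extractable information by about $0.155$ bits per letter.

## V. Conclusion

Once the rate of an i.i.d. mother code exceeds the Holevo information, knowing that code at the time of measurement no longer raises the rate at which its nested codes can be decoded. The one-shot bounds behind this fact also determine the exponent of correct decoding, the accessible information of random codes, and the weak locking capacity of degradable channels.

We have not determined the error exponent in the region where decoding is reliable, or whether the logarithmic factors in (2) are needed. For general degradable channels the locking formula remains regularized. For nondegradable channels, Theorem 4 is only a lower bound.

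## Appendix

### A. Proof of Lemma 1

Fix $t\in[1/L,1]$ and let
$$
n_t=\max_\rho\big|\{m:\operatorname{Tr}\rho A_m\ge t\}\big|.
$$

*A fixed state.* For a fixed state $\rho$, put $q=\mathbb P[\operatorname{Tr}\rho A_1\ge t/2]$. Since $1-(1-q)^M\ge Mq/(1+Mq)$, the hypothesis gives
$$
\frac{Mq}{1+Mq}\le\frac1{2Lt}\le\frac12.
$$
Hence $Mq\le1$, and then $Mq\le1/(Lt)$. That is,
$$
Nq\le1/t. \tag{14}
$$

*Compression.* For a sequence of indices $\mathbf m=(m_1,\dots,m_k)$, possibly empty and with repetitions allowed, put
$$
Z_{\mathbf m}=\sum_{i=1}^kA_{m_i},\qquad \rho_{\mathbf m}=\frac{e^{Z_{\mathbf m}}}{\operatorname{Tr}e^{Z_{\mathbf m}}}.
$$
Fix a realization of the sample and any state $\rho$. Let $U=\{m:\operatorname{Tr}\rho A_m\ge t\}$. Start from the empty sequence. As long as some $m\in U$ has $\operatorname{Tr}\rho_{\mathbf m}A_m<t/2$, append it to $\mathbf m$.

By the Golden–Thompson inequality and $e^{A_m}\preceq I+(e-1)A_m$, each step increases $\ln\operatorname{Tr}e^{Z_{\mathbf m}}$ by at most $(e-1)t/2<7t/8$. After $k$ steps,
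$$
kt\le\operatorname{Tr}\rho Z_{\mathbf m}\le\ln\operatorname{Tr}e^{Z_{\mathbf m}}\le\ln d+\tfrac78kt.
$$
The procedure therefore stops after at most $k_t=\lfloor8(\ln d)/t\rfloor$ steps. At that point $\operatorname{Tr}\rho_{\mathbf m}A_m\ge t/2$ for every $m\in U$.

*Counting.* Let $C_{\mathbf m}$ count the indices $m$ outside $\mathbf m$ with $\operatorname{Tr}\rho_{\mathbf m}A_m\ge t/2$. We have shown that
$$
n_t\le k_t+\max_{\mathbf m}C_{\mathbf m},
$$
where the maximum is over the at most $(N+1)^{k_t}$ sequences of length at most $k_t$.

Fix one such sequence and condition on the matrices it indexes. Then $\rho_{\mathbf m}$ is fixed, and by (14), $C_{\mathbf m}$ is binomial with mean at most $1/t$. Thus $\mathbb Ee^{C_{\mathbf m}}\le e^{2/t}$. Jensen's inequality gives
$$
\mathbb E\max_{\mathbf m}C_{\mathbf m}\le\ln\sum_{\mathbf m}\mathbb Ee^{C_{\mathbf m}}\le k_t\ln(N+1)+2/t.
$$
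Since $\ln d\le\ell$ and $1+\ln(N+1)\le\ell$, we obtain
$$
t\,\mathbb En_t\le8\ell^2+2.
$$

*Summing the levels.* Let $j_0=\lfloor\log L\rfloor$. For any state $\rho$ and any $w\in\mathcal W$, the terms with $\operatorname{Tr}\rho A_m<2^{-j_0}$ contribute at most $L2^{-j_0}<2$ to $\sum_mw_m\operatorname{Tr}\rho A_m$. Grouping the other terms dyadically gives
$$
\sum_mw_m\operatorname{Tr}\rho A_m\le2+2\sum_{j=0}^{j_0}2^{-j}n_{2^{-j}}.
$$
The right side does not depend on $\rho$ or $w$. Its mean is at most $2+2\ell(8\ell^2+2)\le18\ell^3$. ∎

### B. Proof of Lemma 2

Let $\hat f(A)$ be the supremum of $\sum_if(A_i)$ over finite decompositions $A=\sum_iA_i$ with $A_i\succeq0$. It is finite because $f(A)\le c\operatorname{Tr}A$ for some $c$. It is homogeneous and superadditive, hence concave.

Let $F$ be a supergradient at the interior point $I$, so that
$$
\hat f(A)\le\hat f(I)+\operatorname{Tr}F(A-I).
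$$
Taking $A=0$ and $A=2I$ gives $\operatorname{Tr}F=\hat f(I)$. Thus $0\le f(A)\le\operatorname{Tr}FA$ for every $A\succeq0$, which also proves $F\succeq0$. ∎

### C. Proof of Lemma 3

The bound $a(N)\ge\theta(N-1)$ is Cheng's random coding bound [16]. For the upper bound, sum the inequalities
$$
\operatorname{Tr}\Pi_m\sigma^{X_m}\le\operatorname{Tr}\Pi_mG+\operatorname{Tr}(\sigma^{X_m}-G)_+
$$
over $m$, take expectations, and use (4).

For the remaining bound we use rounding, as in [15]. Take optimal tests $T_x$ in (4) with $\mu=N$, and put $c=\ln(2d)+e\le2\log4d$. Whenever $\|\sum_mT_{X_m}\|\le c$, the operators $T_{X_m}/c$ can be completed to a POVM.

Let $Z=\sum_{m'\ne m}T_{X_{m'}}$, which is independent of $X_m$. Iterating the Golden–Thompson inequality, as in [25], gives
$$
\mathbb E\operatorname{Tr}e^Z\le d\Big(1+\frac{e-1}N\Big)^N\le de^{e-1}.
$$
Hence $\|Z\|\le c-1$ with probability at least $1/2$. It follows that $a(N)\ge\kappa(N)/(2c)$. ∎

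### D. Proof of Lemma 4

Tensoring tests in (4) gives $\kappa_{n+n'}(\mu\mu')\ge\kappa_n(\mu)\kappa_{n'}(\mu')$. Rescaling them gives $\kappa_n(\mu)/c\le\kappa_n(c\mu)\le\kappa_n(\mu)$ for $c\ge1$. Therefore
$$
\xi(r)=\lim_n-\tfrac1n\log\kappa_n(2^{nr})=\inf_n-\tfrac1n\log\kappa_n(2^{nr})
$$
exists and is convex, nondecreasing and 1-Lipschitz on $\mathbb R$, with $\xi(0)=0$. By Lemma 3, it is the exponent of $a_n$.

By convex duality, it suffices to show that $\xi^*(u)=\sup_r(ur-\xi(r))$ equals $u\widetilde I_\alpha$ for $0<u<1$. Data processing for the sandwiched divergence, applied to the tests in (4), gives $\kappa_n(\mu)\le\mu^{-u}2^{nu\widetilde I_\alpha}$. Hence $\xi^*(u)\le u\widetilde I_\alpha$.

For the reverse inequality we use two facts from [17, Lemmas 7 and 1]:

- The quantity $\widetilde I_\alpha$ is additive on product ensembles.
- With $g_n=(n+1)^{d^2}$, there is a state $\omega$ with at most $g_n$ distinct eigenvalues such that every permutation-invariant state on $n$ letters is at most $g_n\omega$.

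Put $c_n=2^{n\xi^*(u)}\ge1$, so that $\kappa_n(\mu)\le c_n\mu^{-u}$ for all $\mu>0$. Given $\lambda\ge1$, take $\mu=(\lambda/c_n)^\alpha$. By convexity, the minimizer $G$ in (4) can be taken permutation invariant. It has $\operatorname{Tr}G\le\mu\kappa_n(\mu)\le\lambda$. Thus, with $\mathbf X\sim Q^n$,
$$
G\preceq g_n\lambda\omega,\qquad \mathbb E\operatorname{Tr}(\sigma^{\mathbf X}-G)_+\le c_n^\alpha\lambda^{1-\alpha}.
$$

Let $\hat\sigma^{\mathbf x}$ be the pinching of $\sigma^{\mathbf x}$ by $\omega$. Let $Z$ be the outcome of the observable $\hat\sigma^{\mathbf X}\omega^{-1}$ in the state $\hat\sigma^{\mathbf X}$. The argument for (6), with $\eta=1/2$, gives
$$
\mathbb P[Z>2g_n\lambda]\le2c_n^\alpha\lambda^{1-\alpha}.
$$
Also $Z\le g_nd^n$, because $I/d^n\preceq g_n\omega$. Summing over the $O(n)$ dyadic values $\lambda\in[1,d^n]$ shows that $\mathbb EZ^{\alpha-1}\le n^{O(1)}c_n^\alpha$. Additivity and the pinching inequality now give
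$$
2^{n(\alpha-1)\widetilde I_\alpha}
\le\mathbb E\operatorname{Tr}\big(\omega^{-u/2}\sigma^{\mathbf X}\omega^{-u/2}\big)^\alpha
\le g_n^\alpha\,\mathbb EZ^{\alpha-1}\le n^{O(1)}c_n^\alpha .
$$
Letting $n\to\infty$ proves $u\widetilde I_\alpha\le\xi^*(u)$. ∎

### E. Proof of Lemma 5

*Converse.* Let $f_n(A)=\big(\mathbb E(\operatorname{Tr}A\sigma^{\mathbf X})^\alpha\big)^{1/\alpha}$. Lemma 2 gives $F\succeq0$ with $f_1(A)\le\operatorname{Tr}FA$ and $\operatorname{Tr}F=2^{uJ_\alpha}$. This bound tensorizes, in the spirit of King's multiplicativity theorem for entanglement-breaking maps [26].

Indeed, take $A\succeq0$ on $n$ letters. Fix the first $n-1$ input letters $\mathbf x'$, and apply the one-letter bound to the positive operator $\operatorname{Tr}_{1,\dots,n-1}[A(\sigma^{\mathbf x'}\otimes I)]$. Taking the $L^\alpha$ norm over $\mathbf x'$ yields
$$
f_n(A)\le f_{n-1}\big(\operatorname{Tr}_n[A(I\otimes F)]\big).
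$$
The argument on the right is positive semidefinite because $F\succeq0$. By induction, $f_n(A)\le\operatorname{Tr}F^{\otimes n}A$.

Since $\mathbb E\max_{m\le M}\operatorname{Tr}A\sigma^{\mathbf X_m}\le M^{1/\alpha}f_n(A)$, summing over the elements of a POVM gives
$$
b_n(M)\le M^{-u}2^{nuJ_\alpha}.
$$

*Achievability.* Measure every letter with a fixed POVM $\Lambda$, and apply Lemma 4 to the resulting classical channel. By Sibson's identity, its Rényi mutual information is $u^{-1}\log\sum_yf_1(\Lambda_y)$. Hence
$$
\liminf_nb_n(M_n)^{1/n}\ge\sup_\Lambda\min_{0\le u\le1}\phi(u,\Lambda),
$$
where
$$
\phi(u,\Lambda)=2^{-ur}\sum_y\big\|\operatorname{Tr}\Lambda_y\sigma^X\big\|_{L^{1/(1-u)}(Q)}.
$$
The function $\phi$ is continuous and convex in $u$, by log-convexity of $L^p$ norms in $1/p$. It is affine under a random choice between two POVMs, with the choice recorded in the outcome. Fan's minimax theorem [27] therefore allows the supremum and minimum to be exchanged.

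The function $\sup_\Lambda\phi(u,\Lambda)$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. Its minimum thus equals its infimum over $(0,1)$, which is $2^{-E_b(r)}$.

*Positivity.* For any POVM, the ratios $\varrho_y(x)=p(y|x)/p(y)$ have mean one under $Q$ and lie in $[0,1/\min Q]$. Taylor expansion at $\alpha=1$ gives
$$
\sum_yp(y)\big(\mathbb E\varrho_y(X)^\alpha\big)^{1/\alpha}
=1+(\alpha-1)I(X;Y)\ln2+O\big((\alpha-1)^2\big),
$$
uniformly in the POVM. Thus $J_\alpha\to I_{\rm acc}$ as $\alpha\downarrow1$, and $E_b(r)>0$ for $r>I_{\rm acc}$. ∎
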